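\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal Anchors for Non-Smooth and Heavy-Tailed Sampling}
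\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored samplers run a Markov process for a reference potential and correct it using values of the true potential. They apply to non-smooth and heavy-tailed targets. We ask which reference is best in the absence of convexity, and whether any other method can be much faster. Consider a class of potentials on $\R^d$ defined by conditions along rays and by rotation-invariant bounds on increments. Examples include dissipative potentials, Lipschitz perturbations of a quadratic, and potentials with polynomial tails. Under a mild regularity condition, we determine the query complexity of sampling from every such class up to polynomial factors. It is an explicit functional of the modulus of continuity of the angular log-marginal. One algorithm, which uses a heavy-tailed anchor and only function values, attains it for all these classes. As applications, we obtain the exact base of the exponential dependence on $d$, in closed form, for Lipschitz perturbations of a Gaussian and for Student-type targets of every tail index. We also find the optimal power of the condition number for dissipative potentials, with and without smoothness.
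\end{abstract}

\section{Introduction}

Many problems in Bayesian statistics and machine learning ask for a sample from a density $\pi_U\propto e^{-U}$ on $\R^d$, where the potential $U$ is available only through its values and, at best, its derivatives. The theory is most complete when $U$ is smooth and strongly convex. Sparsity penalties and ReLU networks violate smoothness, and robust models have polynomial tails. In both cases convexity is often lost as well.

\citet{GNZZ} proposed a common treatment of non-smoothness and heavy tails. Given a reference potential $U_0$, called the \emph{anchor}, their diffusion
\begin{equation}\label{eq:sde}
dX_t=-e^{(U-U_0)(X_t)}\nabla U_0(X_t)\,dt+\sqrt2\,e^{(U-U_0)(X_t)/2}\,dW_t
\end{equation}
preserves $\pi_U$ and never differentiates $U$. It follows the path of the Langevin diffusion of $U_0$, and weights the time spent at $x$ by $e^{(U_0-U)(x)}$. They apply it to two families of targets. In the first, $U=f+g$ with $f$ strongly convex and $g$ Lipschitz and possibly non-convex. In the second, the density is a negative power of a function of quadratic growth. Their Wasserstein bounds require \eqref{eq:sde} to be contractive. Outside that regime a drift condition still gives exponential ergodicity, but with unspecified constants.

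This leaves two questions. Which anchor should be used when contraction fails, and what does it cost? Could a sampler of a different kind do much better? We answer both in the query model, up to polynomial factors, for a large family of classes that are symmetric about a known origin. There are four contributions.

First, we characterize the complexity. Let $\omega(\delta)$ be the largest change, over the class, in the logarithm of the angular marginal of $\pi_U$ between two directions at angle at most $\delta$. Let $\cp(\psi)$ be the normalized area of a spherical cap of radius $\psi$. Theorem~\ref{thm:main} shows that the number of queries needed is
\begin{equation}\label{eq:N}
N(\omega):=\sup_{\delta\ge0}\ \frac{1}{\cp\big(\delta+\cp^{-1}(e^{-\omega(\delta)})\big)}
\end{equation}
up to a polynomial factor. The lower bound allows queries to derivatives of every order.

Second, we construct an anchor that attains \eqref{eq:N} from function values alone, at a cost polylogarithmic in the accuracy. It has polynomial tails even when the target is Gaussian. The construction is the same for every class.

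Third, we evaluate \eqref{eq:N} for $U(x)=\frac m2\|x\|^2+g(x)$ with $g$ $K$-Lipschitz. For all $d$ and $K$, the complexity is, up to a polynomial factor,
\[
\left(\frac{w-1+\log w}{1-1/w+\log w}\right)^{d},\qquad\text{where}\quad w+\log w=1+\frac{K^2}{2md}.
\]
When $K^2\ll md$ this gives the known dimension-free exponent $K^2/(8m)$. When $K^2/m$ is proportional to $d$, as it is for coordinatewise penalties, the exponent can be far smaller.

Fourth, we treat drift conditions. Suppose that $\langle x,\nabla q\rangle\ge m\|x\|^2$ and $\|\nabla q\|\le \kappa m\|x\|$. Then the targets $e^{-q}$, and the targets $(1+q)^{-(d+\nu)/2}$ for any $\nu>0$, have complexity
\[
\sin^{-d}\left(\tfrac32\arcsin\kappa^{-1/3}-\tfrac12\arcsin\kappa^{-1}\right)
\]
up to a polynomial factor. For large $\kappa$ the base is asymptotic to $\frac23\kappa^{1/3}$. For the targets $e^{-q}$ with a Lipschitz gradient, we show that it has order $\kappa^{1/4}$. Thus heavy tails do not change the exponential rate, while non-smoothness does. The last result extends to the standard class of smooth dissipative potentials.

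\section{Related Work}

The dynamics \eqref{eq:sde} has reflected \citep{Tu}, non-reversible \citep{Ali} and underdamped \citep{Feng} versions. Other recent samplers for heavy tails change coordinates \citep{BM,MFY}. These works analyze particular algorithms, whereas we compare with all algorithms.

Several papers study the query complexity of non-log-concave sampling. \citet{MN} treat integration against densities with bounded ratio, and \citet{HB} obtain rates for smooth potentials in fixed dimension. In high dimension, lower bounds come from hiding mass in a region that queries are unlikely to visit \citep{GLR,Chak,HZ}, and ours follows this principle. \citet{Chak} shows that smoothness and dissipativity, the assumptions of \citet{RRT}, allow exponential complexity even for unimodal targets. For $L$-smooth potentials with second moment at most $M_2$, \citet{HZ} prove the bound $(LM_2/(d\eps))^{\Theta(d)}$. These results leave the constant in the exponent undetermined.

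Lipschitz perturbations of strongly log-concave measures satisfy functional inequalities with constants exponential in $K^2/m$; see \citet{BP}. The closest work to ours is the preprint \citet{Tilt}, on the dimension-free complexity of sampling a $K$-Lipschitz perturbation of the standard Gaussian. It obtains the exponent $K^2/8$ by mixing the target with the Gaussian, and shows that the Poincar\'e constant of this mixture has worst-case order $e^{K^2/8}/K$. The unknown mixture weight is found by varying an offset. Mixtures of this kind go back to defensive importance sampling \citep{Hes}. Our algorithm also uses a mixture and a varying offset, and we claim neither device. We apply them to the angular marginal alone, where spherical isoperimetry gives a bound that can be matched in every dimension and for every modulus of continuity.

Polar coordinates have long been used in MCMC \citep{RR}. Our spectral gap estimate is a path argument in the sense of \citet{DS}. To our knowledge, the characterization \eqref{eq:N} and the rates in Section~\ref{sec:rates} are new.

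\subsection*{Notations}
\begin{itemize}
\item Throughout, $d\ge2$. The unit sphere of $\R^d$ is $\Sp$, its uniform probability measure is $\sigma$, and its geodesic distance is $\angle$.
\item For $\psi\ge0$, $\cp(\psi):=\sigma\{\theta:\angle(\theta,e_1)\le\psi\}$. Its inverse $\cp^{-1}$ takes values in $[0,\pi]$. The letter $\pi$ without a subscript is the number.
\item $\sn\psi:=\sin(\min\{\psi,\pi/2\})$ and $\log_+t:=\max\{\log t,0\}$.
\item $C$ denotes universal constants. Constants in $O(\cdot)$ are universal unless stated otherwise.
\end{itemize}

\section{The Optimal Number of Queries}

For a Borel potential $U:\R^d\to\R$, $u\in\R$ and $\theta\in\Sp$, put
\[
\ell_U(u,\theta):=d\cdot u-U(e^u\theta),\qquad A_U(\theta):=\log\int_\R e^{\ell_U(u,\theta)}\,du,\qquad H_U(\theta):=\sup_u\ell_U(u,\theta).
\]
In the coordinates $x=e^u\theta$, the target has density proportional to $e^{\ell_U}$ with respect to $du\otimes\sigma$. Its angular marginal is proportional to $e^{A_U}$. We only consider potentials with $A_U$ finite, and drop the subscript when $U$ is fixed. For a class $\cU$ of potentials, define
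\[
\omega_\cU(\delta):=\sup\big\{A_U(\theta)-A_U(\theta'):\ U\in\cU,\ \angle(\theta,\theta')\le\delta\big\},\qquad N_\cU:=N(\omega_\cU).
\]

A \emph{local query} at $x\ne0$ may return any information determined by the germ of $U$ at $x$, such as its value, derivatives or subdifferential. A query at $0$ returns $U(0)$. Let $Q(\cU)$ be the infimum of the worst-case expected number of local queries, over all adaptive randomized algorithms whose output is within total variation distance $1/4$ of $\pi_U$ for every $U\in\cU$.

For a map $\Phi:\Sp\to\Sp$, write $\hat\Phi(x):=\|x\|\Phi(x/\|x\|)$ and $\hat\Phi(0):=0$. Our structural assumption says that slowing down the angular variation of a potential keeps it in the class.

\begin{assumption}\label{as:closed}
If $U\in\cU$ and $\Phi:\Sp\to\Sp$ is $1$-Lipschitz, then $U\circ\hat\Phi\in\cU$.
\end{assumption}

The map $\hat\Phi$ preserves norms and sends rays to rays. By the law of cosines it is $1$-Lipschitz. Hence Assumption~\ref{as:closed} permits any condition imposed on all restrictions $r\mapsto U(r\theta)$, such as a drift or tail condition. It also permits any Lipschitz or H\"older bound on $U-f$ over centered balls, with $f$ radial. It does not permit convexity or Hessian bounds.

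The second assumption makes the problem on a single ray easy.

\begin{assumption}\label{as:reg}
There are a known integer $M\ge d$ and a known compact interval $I$ with $1\le|I|\le M$ such that every $U\in\cU$ satisfies:
\begin{enumerate}[(i)]
\item $|\ell(u,\theta)-\ell(u',\theta')|\le1$ whenever $u,u'\in I$, $|u-u'|\le1/M$ and $\angle(\theta,\theta')\le1/M$;
\item $\ell(u,\theta)\le\sup_{v\in I}\ell(v,\theta)-\dist(u,I)/M$ for all $u\in\R$ and $\theta\in\Sp$.
\end{enumerate}
\end{assumption}

Since $u=\log\|x\|$, condition (ii) allows polynomial tails of index as small as $1/M$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:closed} and~\ref{as:reg},
\[
\tfrac14N_\cU-1\ \le\ Q(\cU)\ \le\ CM^{12}(\log M)^2\,N_\cU .
\]
The upper bound is attained by Algorithm~\ref{alg}, which evaluates only $U$.
\end{theorem}

We have not optimized the power of $M$. In the following examples $M$ is polynomial in the parameters, while $N_\cU$ is typically exponential in $d$.

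\begin{example}\label{ex}
Let $0<m\le L$, $\kappa:=L/m$, $b,K\ge0$ and $\nu>0$.
\begin{enumerate}[(i)]
\item The \emph{dissipative class} $\cD(m,L,b,K)$ consists of the locally Lipschitz $U$ such that, almost everywhere,
\[
\langle x,\nabla U(x)\rangle\ge m\|x\|^2-b,\qquad \|\nabla U(x)\|\le L\|x\|+K.
\]
\item The \emph{composite class} $\cL(m,K)$ consists of $U(x)=\frac m2\|x\|^2+g(x)$ with $g$ $K$-Lipschitz.
\item The \emph{heavy-tailed class} $\cH_\nu(m,L)$ consists of $U=\frac{d+\nu}2\log(1+q)$ with $q\in\cD(m,L,0,0)$ and $q(0)=0$. Quadratic $q$ give centered Student-$t$ distributions with $\nu$ degrees of freedom.
\end{enumerate}
\end{example}

\begin{lemma}\label{lem:classes}
The three classes in Example~\ref{ex} satisfy Assumptions~\ref{as:closed} and~\ref{as:reg}. One can take, respectively,
\[
M=O\big(\kappa(d+b)+K^2/m\big),\qquad M=O(d+K^2/m),\qquad M=O\big(\kappa(d+\nu)(1+1/\nu)\big).
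\]
\end{lemma}

\section{An Optimal Anchor}

\subsection{Construction and non-asymptotic analysis}

Suppose that Assumption~\ref{as:reg} holds. Divide $I$ into $M^2$ equal cells with midpoints $u_1,\dots,u_{M^2}$, and set
\[
B(\theta):=1+\max_i\ell(u_i,\theta),\qquad \chi(u):=e^{-\dist(u,I)/M}.
\]
One value of $B$ costs $M^2$ values of $U$. For a level $h\in\R$, our anchor is given by
\begin{equation}\label{eq:anchor}
e^{-U_0(x)}:=\|x\|^{-d}\,\chi(\log\|x\|)\,\big(e^{B(x/\|x\|)}+e^h\big).
\end{equation}
Under $\pi_{U_0}$ the variables $u$ and $\theta$ are independent. The first has density proportional to $\chi$, and the second has law $\mu_h\propto(e^B+e^h)\sigma$.

\begin{lemma}\label{lem:envelope}
Under Assumption~\ref{as:reg},
\[
H\le B\le H+1,\qquad e^{\ell(u,\theta)}\le\chi(u)e^{B(\theta)},\qquad \frac{e^B}{e^2M}\le e^A\le3Me^B .
\]
Moreover, $|B(\theta)-B(\theta')|$ is at most $1$ when $\angle(\theta,\theta')\le1/M$, and is always at most $4M$.
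\end{lemma}

In particular $\omega_\cU$ is bounded and $U_0\le U$. The time-change weight $e^{U_0-U}$ of \eqref{eq:sde} is therefore a probability, and we apply it by rejection.

Since $B$ need not be differentiable, we simulate the anchor with a Metropolis chain $P_h$ on $\Sp$. With probability $1/2$ the chain stays at $\theta$. Otherwise it draws $\theta'$ uniformly from the cap of radius $1/M$ around $\theta$, and moves there with probability
\[
\min\left\{1,\frac{e^{B(\theta')}+e^h}{e^{B(\theta)}+e^h}\right\}.
\]
The right level is $h\approx\log\int e^B\,d\sigma$. It is unknown, so Algorithm~\ref{alg} lowers $h$ until a sample is accepted.

\begin{algorithm}[ht]
\caption{Anchored sampler with anchor \eqref{eq:anchor}}\label{alg}
\begin{algorithmic}
\Require $U$, $I$, $M$, accuracy $\eps$, run length $n$
\For{$j\gets0$ to $8M$}
\State $h\gets B(e_1)+4M-j$;
\For{$i\gets1$ to $\lceil46M^2\log(2/\eps)\rceil$}
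\State Draw $\theta\sim\sigma$ and update it by $n$ steps of $P_h$;
\State Draw $u$ with density proportional to $\chi$, and set $x\gets e^u\theta$;
\State With probability $e^{U_0(x)-U(x)}$, \Return $x$;
\EndFor
\EndFor
\State \Return $0$.
\end{algorithmic}
\end{algorithm}

The analysis rests on the fact that any measure on the sphere can be diluted at least as fast as the uniform measure on an expanding cap.

\begin{lemma}\label{lem:spread}
Let $\psi,\tau>0$, and let $\eta$ be a measure on $\Sp$ of mass at most $1$ with $\eta\le\sigma/\cp(\psi)$. Then there is a measure on $\{(\theta,\theta'):\angle(\theta,\theta')\le\tau\}$ whose first marginal is $\eta$ and whose second marginal is at most $\sigma/\cp(\psi+\tau)$.
\end{lemma}

We apply this repeatedly to each level set of $B$. As the mass moves away from the level set, its density falls at the rate given by the lemma, while the decrease of $B$ is controlled by $\omega_\cU$. The number $N_\cU$ bounds the resulting congestion.

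\begin{proposition}\label{prop:gap}
Under Assumption~\ref{as:reg}, if $e^{-h}\int e^B\,d\sigma\le e$, then the spectral gap of $P_h$ in $L^2(\mu_h)$ is at least $1/(CM^7N_\cU)$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:reg} holds. Let $0<\eps\le1/4$ and $n=\lceil CM^7N_\cU\log(M/\eps)\rceil$, with $C$ large enough. For every $U\in\cU$, the output of Algorithm~\ref{alg} is within total variation distance $\eps$ of $\pi_U$. Every execution uses
\[
O\big(M^{12}N_\cU\log^2(M/\eps)\big)
\]
evaluations of $U$.
\end{theorem}

Theorem~\ref{thm:upper} does not use Assumption~\ref{as:closed}. In particular, it applies to a class consisting of a single potential.

\subsection{A matching lower bound}

For $\xi\in\Sp$ and $\alpha>0$, let $\mathcal C(\xi,\al\pha):=\{x\ne0:\angle(x/\|x\|,\xi)\le\alpha\}$.

\begin{lemma}\label{lem:cone}
Let $U_*\in\cU$. Suppose that for every $\xi\in\Sp$ there is $U_\xi\in\cU$ which equals $U_*$ outside $\mathcal C(\xi,\alpha)$ and satisfies $\pi_{U_\xi}(\mathcal C(\xi,\alpha))\ge1/2$. Then $Q(\cU)+1\ge1/(4\cp(\alpha))$.
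\end{lemma}

Under Assumption~\ref{as:closed}, such a family can be built from any two rays of any member of $\cU$. We copy the heavier ray throughout a cone about $\xi$, and the lighter ray everywhere outside a wider cone.

\begin{theorem}\label{thm:lower}
If Assumption~\ref{as:closed} holds and $\omega_\cU$ is finite, then $Q(\cU)\ge N_\cU/4-1$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}. They also show that, on these classes, derivative information saves at most a polynomial factor.

\section{Non-Smooth and Heavy-Tailed Sampling}\label{sec:rates}

We now compute $N_\cU$ for the classes in Example~\ref{ex}.

\subsection{Lipschitz perturbations of a Gaussian}

\begin{theorem}\label{thm:lip}
Let $K>0$ and $\lambda:=K/\sqrt{md}$. Let $w_\lambda>1$ solve $w+\log w=1+\lambda^2/2$, and put
\[
\Psi(\lambda):=\log\frac{w_\lambda-1+\log w_\lambda}{1-1/w_\lambda+\log w_\lambda}.
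\]
Then
\[
\log\big(1+Q(\cL(m,K))\big)=d\,\Psi(\lambda)+O\big(\log(d+K^2/m)\big).
\]
\end{theorem}

As $\lambda\to0$, $\Psi(\lambda)\sim\lambda^2/8$. This agrees with the exponent of \citet{Tilt}, whose bounds are preferable for very large $d$ because they carry no factor polynomial in $d$. As $\lambda\to\infty$, $e^{\Psi(\lambda)}\sim\lambda^2/(4\log\lambda)$.

A sum of $d$ coordinatewise penalties with a fixed Lipschitz constant corresponds to a fixed $\lambda$. Table~\ref{tab} compares the exponents in this regime. Its first row is the barrier that the Langevin diffusion must cross when $g(x)=-K|x_1|$. Its second row is the exponent of the Poincar\'e constant of the Gaussian mixture when $g(x)=Kx_1$.

\begin{table}[ht]
\centering
\caption{Exponents per dimension on $\cL(m,K)$, evaluated from the formulas.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\lambda$ & $1$ & $2$ & $4$ & $10$\\
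\midrule
Langevin diffusion, $\lambda^2/2$ & $0.5$ & $2$ & $8$ & $50$\\
Mixture with the Gaussian, $\lambda^2/8$ & $0.125$ & $0.5$ & $2$ & $12.5$\\
Anchor \eqref{eq:anchor} and lower bound, $\Psi(\lambda)$ & $0.118$ & $0.401$ & $1.046$ & $2.337$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Heavy-tailed distributions}

\begin{theorem}\label{thm:heavy}
Let $\kappa=L/m>1$ and
\[
\alpha_\kappa:=\tfrac32\arcsin\kappa^{-1/3}-\tfrac12\arcsin\kappa^{-1}.
\]
The classes $\cD(m,L,0,0)$ and $\cH_\nu(m,L)$, $\nu>0$, all have the same modulus $\omega_\cU$. For each of them, with $M$ as in Lemma~\ref{lem:classes},
\[
\log\big(1+Q(\cU)\big)=d\log\frac1{\sin\alpha_\kappa}+O(\log M).
\]
\end{theorem}

We have $\log(1/\sin\alpha_\kappa)\sim\frac{2-\sqrt3}2(\kappa-1)$ as $\kappa\to1$, and $1/\sin\alpha_\kappa\sim\frac23\kappa^{1/3}$ as $\kappa\to\infty$. For comparison, rejection sampling from the envelope given by $q(x)\ge m\|x\|^2/2$ costs $\kappa^{d/2}$ in the worst case.

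\begin{remark}
The hard instances in Theorem~\ref{thm:heavy} have $q$ homogeneous of degree two. With $\beta=\frac{d+\nu}2-1$, they satisfy
\[
d(1+q)-\beta\langle x,\nabla q\rangle=d-(\nu-2)q .
\]
For $\nu>2$ this is the drift inequality from which \citet{GNZZ} derive exponential ergodicity for heavy-tailed targets. That inequality is thus compatible with a cost exponential in $d$ for every algorithm, at any fixed $\kappa>1$.
\end{remark}

\subsection{The price of non-smoothness}

Let $\cS_1(m,L,b):=\cD(m,L,b,0)$. Let $\cS_2(m,L,b)$ consist of the $C^1$ potentials with $L$-Lipschitz gradient and $\langle x,\nabla U\rangle\ge m\|x\|^2-b$. The second class is the standard one in the non-convex analysis of Langevin algorithms \citep{RRT}. It violates Assumption~\ref{as:closed}, but Theorem~\ref{thm:upper} and Lemma~\ref{lem:cone} still determine its base up to a constant factor.

\begin{theorem}\label{thm:diss}
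For $j\in\{1,2\}$ and $\kappa=L/m\ge1$,
\[
\log\big(1+Q(\cS_j(m,L,b))\big)=\gamma_j\,d\log\kappa+O(d+\log\kappa),
\]
where
\[
\gamma_1:=\frac{d+b}{3d+b},\qquad \gamma_2:=\frac{d+b}{4d+2b}.
\]
The implied constants depend only on an upper bound for $b/d$.
\end{theorem}

The hard instances all have $\nabla U(0)=0$, so the lower bound also holds if the gradient may be queried at the origin.

\section{Conclusion}

For regular classes of potentials closed under angular contractions, the query complexity of sampling equals \eqref{eq:N} up to a polynomial factor, and a heavy-tailed anchor attains it. This gives exact exponential rates for non-convex versions of both families that motivated anchored Langevin dynamics. The results are worst-case and assume a known center of symmetry. Exact rates under second-order conditions remain open. These include a fixed weak convexity constant in Theorem~\ref{thm:lip} and the constant factor in the base for $\cS_2$.

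\appendix

\section{Technical Background}

For a closed set $F\subset\Sp$, let $F^\tau$ be its closed $\tau$-neighborhood. We use three classical facts.

\begin{itemize}
\item \textbf{L\'evy's isoperimetric inequality} \citep[see][]{FLM}. If $F$ is closed and $\sigma(F)=\cp(\psi)$ with $\psi>0$, then $\sigma(F^\tau)\ge\cp(\psi+\tau)$.

\item \textbf{Strassen's theorem} \citep{Str}. Let $\eta,\eta'$ be finite measures of equal mass on compact metric spaces, and let $R$ be a closed relation between the spaces. If $\eta(F)\le\eta'(R(F))$ for all closed $F$, then some coupling of $\eta$ and $\eta'$ is supported on $R$.

\item \textbf{Spectral gap.} Let $P$ be a lazy Markov kernel, reversible for $\mu$. Its gap is the largest $\mathfrak g$ such that
\[
\mathfrak g\Var_\mu\phi\le\tfrac12\iint(\phi(x)-\phi(y))^2P(x,dy)\mu(dx)
\]
for all bounded $\phi$. For any initial law $\mu'$, $\|\mu'P^n-\mu\|_{\rm TV}\le\frac12e^{-n\mathfrak g}\|d\mu'/d\mu-1\|_{L^2(\mu)}$.
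\end{itemize}

Elementary properties of $\cp$ and $N$ are collected in Appendix~\ref{app:support}.

\section{Technical Proofs}

\subsection*{Proof of Lemma~\ref{lem:classes}}

The conditions defining $\cD(m,L,b,K)$ are equivalent to the following two. The function $r\mapsto U(r\theta)-mr^2/2+b\log r$ is nondecreasing for every $\theta$, and $U$ is $(Lr+K)$-Lipschitz on the centered ball of radius $r$ for every $r$. Composition with $\hat\Phi$ preserves both. The same reasoning gives Assumption~\ref{as:closed} for the other two classes.

For Assumption~\ref{as:reg}, rescaling $x$ only translates $I$. In the class $\cD$, take $m=1$. With $r=e^u$,
\[
d-\kappa r^2-Kr\le\partial_u\ell\le d+b-r^2 .
\]
Thus $\partial_u\ell\ge1$ for $r\le r_0:=1/(2\sqrt\kappa+2K)$, and $\partial_u\ell\le-1$ for $r\ge r_1:=\sqrt{d+b+1}$. This gives (ii) for $I=[\log r_0,\log r_1]$, which has length at least $1$. On $I\times\Sp$, the function $\ell$ is Lipschitz in each variable with constant $d+\kappa r_1^2+Kr_1$. This gives (i). The composite class is covered by the inclusion $\cL(m,K)\subset\cD(m/2,m,K^2/(2m),K)$.

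In the class $\cH_\nu$, take $m=2$, so that $\|x\|^2\le q(x)\le\kappa\|x\|^2$. Put $a:=\frac{d+\nu}2\log(1+\kappa)$ and $\nu_1:=\min\{\nu,1\}$. Then
\[
\ell(0,\theta)\ge-a,\qquad \ell(u,\theta)\le\min\{d\cdot u,-\nu u\}\le-\nu_1|u|.
\]
So (ii) holds for $I=[-a/\nu_1,a/\nu_1]$ and $M\ge1/\nu_1$. Finally, $\ell$ is Lipschitz in each variable with constant $d+(d+\nu)\kappa$, which gives (i).
\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:envelope}}

By (ii), $H(\theta)$ is the supremum of $\ell(\cdot,\theta)$ over $I$. Each point of $I$ is within $1/M$ of a midpoint, so (i) gives $B-1\le H\le B$. Then (ii) gives $e^\ell\le\chi e^B$, and $\int\chi=|I|+2M\le3M$. Around the best midpoint, $\ell\ge B-2$ on an interval of length at least $1/M$. This gives the lower bound on $e^A$. The last assertions follow from (i) and $\lceil\pi M\rceil\le4M$.
\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:spread}}

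Put $\eta':=\sigma/\cp(\psi+\tau)$. Let $F$ be closed with $\sigma(F)=\cp(\psi')>0$. By \eqref{eq:ratio} and L\'evy's inequality,
\[
\eta(F)\le\min\left\{1,\frac{\cp(\psi')}{\cp(\psi)}\right\}\le\frac{\cp(\psi'+\tau)}{\cp(\psi+\tau)}\le\eta'(F^\tau).
\]
The inequality $\eta(F)\le\eta'(F^\tau)$ is trivial if $\sigma(F)=0$. Add to the first space an isolated point of mass $\eta'(\Sp)-\eta(\Sp)\ge0$, related to every point of the second space. Apply Strassen's theorem with the relation $\angle\le\tau$ elsewhere, and discard the added point.
\hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:gap}}

Write $p:=e^B/\int e^Bd\sigma$, $z:=e^{-h}\int e^Bd\sigma\le e$ and $\rho:=1+zp$. Then $\mu_h=\rho\sigma/(1+z)$. By Lemma~\ref{lem:envelope}, $p\le e^{4M}$ and
\begin{equation}\label{eq:modB}
p(\theta')\ge e^{-\tilde\omega(\delta)}p(\theta)\quad\text{if }\angle(\theta,\theta')\le\delta,\qquad \tilde\omega:=\omega_\cU+\log(23M^2).
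\end{equation}
By Lemma~\ref{lem:cap}, $\tilde N:=N(\tilde\omega)\le23M^2N_\cU$.

Fix a bounded Borel function $\phi$, and let $\bar\phi:=\int\phi\,d\sigma$. Let $G(\theta)$ be the average of $(\phi(\xi)-\phi(\theta))^2$ over $\xi$ in the cap of radius $1/M$ around $\theta$. Put
\[
\mathcal G:=\int G\,(1+p)\,d\sigma,\qquad \tau:=\frac1{dM},\qquad k:=\lceil\pi/\tau\rceil\le4M^2 .
\]

\emph{Step 1: paths.} Suppose that $\angle(\theta,\theta')\le\tau$. The two caps of radius $1/M$ around $\theta$ and $\theta'$ both contain the cap of radius $(1-1/d)/M$ around $\theta$. By \eqref{eq:size}, this smaller cap has relative measure at least $(1-1/d)^{d-1}\ge1/e$. Averaging
\[
(\phi(\theta)-\phi(\theta'))^2\le2(\phi(\theta)-\phi(\xi))^2+2(\phi(\theta')-\phi(\xi))^2
\]
over it bounds the left side by $6G(\theta)+6G(\theta')$. By Cauchy--Schwarz, every path $\theta_0,\dots,\theta_k$ with steps at most $\tau$ satisfies
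\begin{equation}\label{eq:path}
(\phi(\theta_0)-\phi(\theta_k))^2\le6k\sum_{i=0}^{k-1}\big(G(\theta_i)+G(\theta_{i+1})\big).
\end{equation}

\emph{Step 2: the uniform measure.} Take $\theta_0,\theta_k$ independent and uniform, and space the other points equally on the shortest geodesic between them. By rotation invariance each $\theta_i$ is uniform. So \eqref{eq:path} gives
\begin{equation}\label{eq:unif}
\Var_\sigma\phi\le6k^2\int G\,d\sigma .
\end{equation}

\emph{Step 3: one level set.} For $1\le j\le4M$, let
\[
E_j:=\{e^{j-1}<p\le e^j\},\qquad \eta_j:=e^{j-1}1_{E_j}\sigma,\qquad \psi_j:=\cp^{-1}(e^{1-j}).
\]
The measure $\eta_j$ has mass at most $1$, and $\eta_j\le\sigma/\cp(\psi_j)$. Apply Lemma~\ref{lem:spread} $k$ times and glue the couplings. We obtain a measure on paths with steps at most $\tau$, whose initial marginal is $\eta_j$ and whose $i$-th marginal is at most $\sigma/\cp(\psi_j+i\tau)$. In particular the last marginal is at most $\sigma$.

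Almost every path starts in $E_j$. By \eqref{eq:modB}, the $i$-th marginal is therefore carried by the set where $p\ge e^{-\tilde\omega(i\tau)}/\cp(\psi_j)$. On that set, \eqref{eq:key} gives
\[
\frac1{\cp(\psi_j+i\tau)}\le\tilde N\max\{1,p\}.
\]
Hence every marginal is at most $\tilde N(1+p)\sigma$. Split $\phi(\theta_0)-\bar\phi$ at $\phi(\theta_k)$, and use \eqref{eq:path} and \eqref{eq:unif}:
\[
\int(\phi-\bar\phi)^2d\eta_j\le24k^2\tilde N\mathcal G+2\Var_\sigma\phi\le36k^2\tilde N\mathcal G .
\]

\emph{Step 4: summation.} We have $p\sigma\le\sigma+e\sum_j\eta_j$, so
\[
\int(\phi-\bar\phi)^2p\,d\sigma\le CM^5\tilde N\mathcal G .
\]
Multiply by $z$, note that $z(1+p)\le e\rho$, and add \eqref{eq:unif}. This gives
\[
\Var_{\mu_h}\phi\le\int(\phi-\bar\phi)^2d\mu_h\le CM^7N_\cU\int G\,d\mu_h .
\]
By Lemma~\ref{lem:envelope}, each proposal is accepted with probability at least $1/e$. The Dirichlet form of $P_h$ is therefore at least $\frac1{4e}\int G\,d\mu_h$, and the bound on the gap follows.
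\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $z_j$ be the value of $e^{-h}\int e^Bd\sigma$ at stage $j$. By Lemma~\ref{lem:envelope}, $e^{-8M}\le z_0\le1$, and $z_{j+1}=ez_j$. So there is a first $j_*\le8M$ with $z_{j_*}\ge1$, and $z_j\le e$ for all $j\le j_*$. Let $T:=\lceil46M^2\log(2/\eps)\rceil$.

Consider first an ideal procedure in which, at each stage $j\le j_*$, the direction $\theta$ is drawn exactly from $\mu_h$. Its trials in these stages are independent, with $x\sim\pi_{U_0}$. Since $U_0\le U$, the law of $x$ given acceptance is exactly $\pi_U$, whatever the level $h$. At stage $j_*$ the acceptance probability is
\[
\frac{\int e^A\,d\sigma}{\big(\int\chi\big)\big(\int e^Bd\sigma+e^h\big)}\ge\frac1{e^2M\cdot3M\cdot2}\ge\frac1{46M^2}.
\]
Thus the ideal procedure passes stage $j_*$ without accepting with probability at most $\eps/2$. Its output is within $\eps/2$ of $\pi_U$.

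For $j\le j_*$ we have $d\sigma/d\mu_h\le1+e$. By Proposition~\ref{prop:gap}, the law $\sigma P_h^n$ is within $\exp(-n/(CM^7N_\cU))$ of $\mu_h$. By the choice of $n$, this is at most $\eps/(2T(8M+1))$. We can therefore couple the actual and ideal trials up to stage $j_*$ so that they all agree with probability at least $1-\eps/2$. This proves the accuracy.

There are at most $(8M+1)T$ trials, each using at most $(n+1)M^2+1$ evaluations. Computing $B(e_1)$ uses another $M^2$.
\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:cone}}

Run an accurate algorithm on $U_*$, and let $\bar T$ be its expected number of queries. Choose $\xi\sim\sigma$ independently of this run. Any given point lies in $\mathcal C(\xi,\alpha)$ with probability at most $\cp(\alpha)$. Hence, for some fixed $\xi$, the probability that a query or the output lies in $\mathcal C(\xi,\alpha)$ is at most $(\bar T+1)\cp(\alpha)$.

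Outside this event, the run on $U_\xi$ with the same random seed receives the same answers and has the same output, which lies outside the cone. But accuracy on $U_\xi$ requires the output to lie in the cone with probability at least $1/2-1/4$. So $(\bar T+1)\cp(\alpha)\ge1/4$.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:lower}}

Fix $\delta\ge0$, $U\in\cU$, and $\theta,\theta'$ with $\delta':=\angle(\theta,\theta')\le\delta$ and $\Delta:=A_U(\theta)-A_U(\theta')\ge0$. Put $\psi:=\cp^{-1}(e^{-\Delta})$. Let $c:[0,\delta']\to\Sp$ be a unit-speed geodesic from $\theta$ to $\theta'$. For $\xi\in\Sp$, the map
\[
\Phi_\xi(\zeta):=c\big(\min\{(\angle(\zeta,\xi)-\psi)_+,\ \delta'\}\big)
\]
is $1$-Lipschitz, and so is the constant map $\theta'$. Thus $U_\xi:=U\circ\hat\Phi_\xi$ and $U_*(x):=U(\|x\|\theta')$ belong to $\cU$. They agree outside $\mathcal C(\xi,\psi+\delta)$.

We have $A_{U_\xi}=A_U\circ\Phi_\xi$. The directions within angle $\psi$ of $\xi$ contribute $e^{A_U(\theta)}\cp(\psi)=e^{A_U(\theta')}$ to $\int e^{A_{U_\xi}}d\sigma$. Those beyond angle $\psi+\delta$ contribute at most $e^{A_U(\theta')}$. So the cone $\mathcal C(\xi,\psi+\delta)$ has at least half of the mass, and Lemma~\ref{lem:cone} gives
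\[
Q(\cU)+1\ge\frac1{4\cp(\delta+\cp^{-1}(e^{-\Delta}))}.
\]
Let $\Delta$ tend to $\omega_\cU(\delta)$, and take the supremum over $\delta$.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:lip}}

Rescale so that $m=1$.

\emph{Step 1: reduction to the plane.} Put $V(r):=r^2/2-\log r$. At the point $x=\sqrt d\,y$, the function $\ell$ equals $-dV(\|y\|)-g(\sqrt d\,y)$ up to a constant, and $y\mapsto g(\sqrt d\,y)$ is $d\lambda$-Lipschitz. Define
\[
\Omega(\delta):=\sup_y\inf_z\big[V(\|z\|)-V(\|y\|)+\lambda\|y-z\|\big],
\]
where $y$ and $z$ range over two open rays at angle $\min\{\delta,\pi\}$. This function is nondecreasing, and $H(\theta)-H(\theta')\le d\,\Omega(\angle(\theta,\theta'))$ on the class. The choices $g(x)=K\|x-\sqrt d\,y\|$ show that the bound cannot be improved. So $d\,\Omega$ is the modulus of $H$ over $\cL(1,K)$.

Let $\alpha:=\arcsin e^{-\Psi(\lambda)}\in(0,\pi/2)$. We will show that
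\begin{equation}\label{eq:goal}
\max_{0\le\delta<\alpha}\big[\Omega(\delta)+\log\sin(\alpha-\delta)\big]=0 .
\end{equation}
This means that $\delta+\arcsin e^{-\Omega(\delta)}\ge\alpha$ for all $\delta$, with equality for some $\delta$. In the notation of Lemma~\ref{lem:convert}, $s(\Omega)=e^{-\Psi(\lambda)}$. Since $e^{\Psi(\lambda)}\le w_\lambda\le1+\lambda^2/2$, the theorem then follows from that lemma, Lemma~\ref{lem:classes} and Theorem~\ref{thm:main}.

Place the ray of $z$ at polar angle $\alpha$ in $\R^2$, and that of $y$ at polar angle $\alpha-\delta$. Set
\[
W(y):=\log y_2-\tfrac12\|y\|^2,\qquad J(y,z):=V(\|z\|)+\lambda\|y-z\|+W(y),\qquad J_*(y):=\min_{\arg z=\alpha}J(y,z).
\]
The minimum is attained because $J$ is strictly convex and coercive along the ray. Then \eqref{eq:goal} says that the maximum of $J_*$ over the sector $0<\arg y\le\alpha$ is $0$.

\emph{Step 2: stationary pairs.} Call a pair of distinct points $y,z$ in the open positive quadrant \emph{stationary} if $\nabla_yJ(y,z)=0$ and $\partial_tJ(y,tz)|_{t=1}=0$. Note that $\nabla W(y)=(-y_1,1/y_2-y_2)$. The first condition says that
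\[
\|\nabla W(y)\|=\lambda,\qquad z=y+\tau\nabla W(y)\quad\text{for some }\tau>0 .
\]
Here $\tau<1$, because $z_1=(1-\tau)y_1>0$. With $w:=y_2^{-2}$ we have
\[
\lambda^2=\|y\|^2-2+w,\qquad \langle y,\nabla W(y)\rangle=1-\|y\|^2 .
\]
The second condition reads $\|z\|^2-1+\langle\nabla W(y),z\rangle=0$, that is, $\|z\|^2=\|y\|^2-\tau\lambda^2$. On the other hand, $\|z\|^2=\|y\|^2+2\tau(1-\|y\|^2)+\tau^2\lambda^2$. So the second condition is equivalent to $\|y\|^2=1+(1+\tau)\lambda^2/2$. Substituting, we get
\begin{equation}\label{eq:param}
\|z\|^2=w=1+\frac{(1-\tau)\lambda^2}2,\qquad J(y,z)=\frac{\tau\lambda^2}2-\log w,\qquad \sin\arg z=\tau+\frac{1-\tau}w .
\end{equation}

Conversely, for each $\tau\in(0,1)$ these values of $y_2<1$ and $\|y\|>1$ determine a stationary pair. It has $z_1<y_1$ and $z_2>y_2$, so $\arg y<\arg z$. Moreover $1-\sin\arg z=(1-\tau)(1-1/w)$ is strictly decreasing in $\tau$. For
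\[
\tau=\frac{2\log w_\lambda}{\lambda^2}=\frac{\log w_\lambda}{w_\lambda-1+\log w_\lambda},
\]
formula \eqref{eq:param} gives $w=w_\lambda$, $J=0$ and $\arg z=\alpha$. Thus exactly one stationary pair has $\arg z=\alpha$. By convexity along the ray, $J_*(y)=0$ for this pair.

\emph{Step 3: the maximum.} The function $J_*-W$ is $\lambda$-Lipschitz. It is also convex, being a partial minimum of a jointly convex function. Since $W$ tends to $-\infty$ as $y_2\to0$, and does so quadratically as $\|y\|\to\infty$, the function $J_*$ attains its maximum on the sector. By Step 2 the maximum is at least $0$.

On the ray $\arg y=\alpha$, taking $z=y$ gives $J_*(y)\le\log\sin\alpha<0$. So a maximizer $y$ is interior. Let $z$ be its minimizer. The convex function $J_*-W$ is touched from above at $y$ by $V(\|z\|)+\lambda\|\cdot-z\|$, which is smooth there. Hence $J_*-W$ is differentiable at $y$ with the same gradient, and $(y,z)$ is stationary. By Step 2, $J_*(y)=0$.
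\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:heavy}}

Up to an additive constant, each potential in question is $F\circ q$, where $F$ is a fixed increasing function, $q\in\cD(m,L,0,0)$ and $q(0)=0$. Put
\[
\beta:=\arcsin(1/\kappa),\qquad w(\delta):=\kappa\sn(2\delta+\beta)\in[1,\kappa].
\]
We claim that, for $\delta=\angle(\theta,\theta')$ and $w=w(\delta)$,
\begin{equation}\label{eq:shrink}
q(r\theta'/\sqrt w)\le q(r\theta)\qquad\text{for all }r>0 .
\end{equation}
If $2\delta+\beta\ge\pi/2$, then $w=\kappa$, and \eqref{eq:shrink} follows from $\frac m2\|x\|^2\le q(x)\le\frac L2\|x\|^2$.

Otherwise, identify a plane containing $\theta$ and $\theta'$ with $\mathbb C$, so that $\theta=1$ and $\theta'=e^{i\delta}$. Use the coordinate $\zeta=x^2/2$ on the sector between them. Since $|d\zeta|=|x||dx|$, the function $q$ is $L$-Lipschitz in $\zeta$ on a convex sector. It increases at rate at least $m$ along rays. With $R:=r^2/2$, the two points in \eqref{eq:shrink} are $\zeta':=(R/w)e^{2i\delta}$ and $R$. Let
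\[
t:=\frac{R\cos(2\delta+\beta)}{w\cos\beta}\in[0,R],\qquad\text{so that}\qquad|\zeta'-t|=\frac{R\sin2\delta}{w\cos\beta}.
\]
Move from $R$ to $t$ along the real axis, and then in a straight line to $\zeta'$. Since $m=L\sin\beta$, the change in $q$ is at most
\begin{align*}
-m(R-t)+L|\zeta'-t|&=-mR+\frac{LR}{w\cos\beta}\big[\sin\beta\cos(2\delta+\beta)+\sin2\delta\big]\\
&=-mR+\frac{LR\sin(2\delta+\beta)}w=0 .
\end{align*}
This proves \eqref{eq:shrink}.

Changing variables in $e^{A(\theta')}=\int_0^\infty e^{-F(q(r\theta'))}r^{d-1}dr$ now gives $A(\theta)-A(\theta')\le\frac d2\log w(\delta)$. Equality holds for
\[
q(x)=\tfrac m2\|x\|^2\,w\big(\angle(x/\|x\|,\theta)\big).
\]
This $q$ lies in $\cD(m,L,0,0)$, because $w\ge1$ and $w^2+(w')^2/4=\kappa^2$. Hence $\omega_\cU=d\,\Omega$ with $\Omega=\frac12\log w$, for all the classes.

It remains to minimize $\delta+\arcsin w(\delta)^{-1/2}$. For $\delta>0$ its derivative is
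\[
1-\frac{\sqrt{\kappa^2-w^2}}{w\sqrt{w-1}},
\]
which has the sign of $w^3-\kappa^2$. The minimum is therefore at $w=\kappa^{2/3}$, where $2\delta+\beta=\arcsin\kappa^{-1/3}$, and its value is $\alpha_\kappa$. This is less than the value $\pi/2$ at $\delta=0$. So $s(\Omega)=\sin\alpha_\kappa\ge\kappa^{-1/3}$. Lemma~\ref{lem:convert} and Theorem~\ref{thm:main} give the result.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:diss}}

Rescale so that $m=1$ and $L=\kappa$. Put $D:=d+b$, $p:=D/d$ and $\gamma:=\gamma_j=p/(2+jp)$. Then
\begin{equation}\label{eq:gamma}
(1-j\gamma)\,p/2=\gamma .
\end{equation}
Below, $c_p$ and $C_p$ are positive and depend only on an upper bound for $p$.

\emph{Upper bound.} If $U\in\cS_2$, then $\langle x,\nabla U(0)\rangle+\kappa\|x\|^2\ge-b$ for all $x$, so $\|\nabla U(0)\|\le2\sqrt{\kappa b}$. Both classes thus lie in $\cD(1,\kappa,b,2\sqrt{\kappa b})$, and Assumption~\ref{as:reg} holds with $M=O(\kappa D)$.

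Fix $U\in\cS_j$ and $\theta,\theta'$ at angle $\delta\in(0,\pi]$. Let $t$ maximize $r\mapsto\ell(\log r,\theta)$ over $0<r\le(D/(\kappa\delta^j))^{1/2}$. Since $\partial_u\ell\le D-r^2$, we have
\begin{equation}\label{eq:t}
H(\theta)\le\ell(\log t,\theta)+\tfrac D2\log_+(\kappa\delta^j).
\end{equation}
We claim that $U(t\theta')-U(t\theta)\le CD$. For $j=1$ the difference is at most $\kappa t^2\delta\le D$.

For $j=2$, let $(\theta_s)_{s\in\R}$ be a unit-speed great circle with $\theta_0=\theta$ and $\theta_\delta=\theta'$. For $k\ge0$, put $t_k:=2^{-k}t$ and
\[
F_k(s):=U(t_k\theta_s)-U(t_{k+1}\theta_s)+b\log2 .
\]
Dissipativity gives $F_k\ge0$ on $\R$. The choice of $t$ gives $\ell(\log t_{k+1},\theta)\le\ell(\log t,\theta)$, and so
\[
F_k(0)\le\sum_{i=0}^kF_i(0)\le(k+1)D\log2 .
\]
The derivative of $s\mapsto U(r\theta_s)$ is Lipschitz with constant $2\kappa r^2+2\sqrt{\kappa b}\,r$. Hence $F_k'$ is Lipschitz with constant $\Lambda_k:=3\kappa t_k^2+3\sqrt{\kappa b}\,t_k$, and $\Lambda_k\delta^2\le13D2^{-k}$. A nonnegative function on $\R$ with $\Lambda_k$-Lipschitz derivative satisfies $|F_k'|\le\sqrt{2\Lambda_kF_k}$. Therefore
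\[
F_k(\delta)-F_k(0)\le\delta\sqrt{2\Lambda_kF_k(0)}+\tfrac12\Lambda_k\delta^2\le D\Big(\sqrt{26(k+1)2^{-k}}+7\cdot2^{-k}\Big).
\]
The left sides sum to $U(t\theta')-U(t\theta)$, which proves the claim.

By \eqref{eq:t} and the claim, the modulus of $H$ is at most $d\,\Omega$ with $\Omega(\delta):=p\big(C+\frac12\log_+(\kappa\delta^j)\big)$. If $\delta\ge\kappa^{-\gamma}$, then $\sn\delta\ge\kappa^{-\gamma}/2$. If $\delta\le\kappa^{-\gamma}$, then $e^{-\Omega(\delta)}\ge e^{-Cp}\kappa^{-\gamma}$ by \eqref{eq:gamma}. So $s(\Omega)\ge c_p\kappa^{-\gamma}$, and the upper bound follows from Lemma~\ref{lem:convert} and Theorem~\ref{thm:upper}.

\emph{Lower bound.} We may assume that $\kappa\ge3$ is large in terms of $p$, since otherwise the claim is trivial. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. For $0<\delta\le1/2$ and $\xi\in\Sp$, let
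\[
f_\xi(x):=\tfrac12\|x\|^2\,\varphi\Big(\big\|x/\|x\|-\xi\big\|/\delta\Big),\qquad f_\xi(0):=0 .
\]
This function is $C^1$. By the chain rule, there is a universal $C_1\ge1$ such that $\|\nabla f_\xi(x)\|\le C_1\|x\|/\delta$ and, for $x\ne0$, $\|\nabla^2f_\xi(x)\|_{\rm op}\le C_1/\delta^2$. Put $\mu:=\kappa\delta^j/(3C_1)$, $a^2:=3D/\kappa$ and
\[
U_\xi(x):=\tfrac12\|x\|^2+\mu f_\xi(x)-\tfrac b2\log\big(1+\|x\|^2/a^2\big).
\]
Define $U_*$ in the same way, with $\frac12\|x\|^2$ in place of $f_\xi$. The logarithmic term has Hessian norm at most $b/a^2\le\kappa/3$, and it contributes at least $-b$ to $\langle x,\nabla U\rangle$. So $U_\xi$ and $U_*$ lie in $\cS_j(1,\kappa,b)$. They agree outside $\mathcal C(\xi,4\delta)$.

For $w\ge1$ let
\[
Z(w):=\int_0^\infty r^{d-1}(1+r^2/a^2)^{b/2}e^{-wr^2/2}\,dr .
\]
Then $e^{A_{U_\xi}}$ equals $Z(1)$ within angle $\delta$ of $\xi$, and $Z(w)$ beyond angle $4\delta$, where $w:=1+\mu\le\kappa$. Let $X$ be chi-squared with $d$ degrees of freedom. Rescaling $r$ gives
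\[
\frac{Z(1)}{Z(w)}=w^{D/2}\,\frac{\E X^{b/2}}{\E(wa^2+X)^{b/2}}\ge\frac{w^{D/2}}{3(12p)^{b/2}}\ge\big(c_p(\kappa\delta^j)^{p/2}\big)^d .
\]
Here we used $wa^2\le3D$, the bound $(3D+X)^{b/2}\le2^{b/2}((3D)^{b/2}+X^{b/2})$, and $\mathbb P(X\ge d/2)\ge1/2$.

By \eqref{eq:size}, $\cp(\delta)\ge(\delta/8)^d$. By \eqref{eq:gamma}, the choice $\delta=C_p\kappa^{-\gamma}$ with $C_p$ large gives $Z(1)\cp(\delta)\ge Z(w)$, and $\delta\le1/2$ because $\kappa$ is large. So $\mathcal C(\xi,4\delta)$ carries at least half of the mass of $\pi_{U_\xi}$. Lemma~\ref{lem:cone} and \eqref{eq:size} yield $Q+1\ge\frac14(4\delta)^{1-d}$, as required.
\hfill$\Box$

\section{Supporting Lemmas}\label{app:support}

\begin{lemma}\label{lem:cap}
For $\psi,\psi'>0$, $\delta\ge0$, $0<t\le1$ and $\omega:[0,\infty)\to[0,\infty)$,
\begin{gather}
\frac{\sn^{d-1}\psi}{4d}\le\cp(\psi)\le\sn^{d-1}\psi,\qquad \cp(t\psi)\ge t^{d-1}\cp(\psi),\label{eq:size}\\
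\frac{\cp(\psi'+\delta)}{\cp(\psi+\delta)}\le\max\left\{1,\frac{\cp(\psi')}{\cp(\psi)}\right\},\label{eq:ratio}\\
\frac1{\cp(\psi+\delta)}\le N(\omega)\max\left\{1,\frac{e^{-\omega(\delta)}}{\cp(\psi)}\right\}.\label{eq:key}
\end{gather}
If $0\le\omega'\le\omega+a$ with $a\ge0$, then $N(\omega')\le e^aN(\omega)$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:cap}}

For $\psi\le\pi$ we have $\cp(\psi)=\int_0^\psi\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$, and the denominator is at most $\pi$. For $\psi\le\pi/2$, the numerator equals
\[
\sin^{d-1}\psi\int_0^1\frac{v^{d-2}}{\sqrt{1-v^2\sin^2\psi}}\,dv .
\]
The last integral lies between $1/(d-1)$ and $\int_0^{\pi/2}\sin^{d-2}$. This gives the first part of \eqref{eq:size}, which is trivial for $\psi>\pi/2$. The second part follows from $\sin(ts)\ge t\sin s$ on $[0,\pi]$.

The function $\cp$ is the distribution function of a log-concave density, so it is log-concave on $(0,\infty)$. This gives \eqref{eq:ratio} for $\psi'\ge\psi$, and monotonicity gives it otherwise. Taking $\psi'=\cp^{-1}(e^{-\omega(\delta)})$ in \eqref{eq:ratio} gives \eqref{eq:key}. Taking $\psi=\cp^{-1}(e^{-\omega'(\delta)})$ in \eqref{eq:key} gives the last assertion.
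\hfill$\Box$

\begin{lemma}\label{lem:convert}
For $\Omega:[0,\infty)\to[0,\infty)$, let
\[
s=s(\Omega):=\inf_{\delta\ge0}\ \sn\big(\delta+\arcsin e^{-\Omega(\delta)}\big).
\]
If $s>0$, then
\[
\frac{s^{1-d}}{4d}\le N(d\,\Omega)\le8d^2s^{-d}.
\]
Under Assumption~\ref{as:reg}, replacing $A_U$ by $H_U$ in the definition of $\omega_\cU$ changes $N_\cU$ by a factor of at most $61M^2$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:convert}}

Fix $\delta$ and write $\Omega=\Omega(\delta)$, $\psi:=\cp^{-1}(e^{-d\Omega})$ and $\psi':=\arcsin e^{-\Omega}$. By \eqref{eq:size},
\[
\frac{\cp(\psi)}{4d}\le\cp(\psi')\le e^\Omega\cp(\psi).
\]
By \eqref{eq:ratio} and \eqref{eq:size}, $\cp(\psi+\delta)\le4d\sn^{d-1}(\psi'+\delta)$. This proves the lower bound.

If $e^{-\Omega}\ge s/(2d)$, the same inequalities give
\[
\cp(\psi+\delta)\ge e^{-\Omega}\cp(\psi'+\delta)\ge\frac{s^d}{8d^2}.
\]
Otherwise, subadditivity of $\sn$ gives $\sn\delta\ge s(1-\frac1{2d})$, and so $\cp(\psi+\delta)\ge\cp(\delta)\ge s^{d-1}/(8d)$. This proves the upper bound.

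Finally, Lemma~\ref{lem:envelope} gives $-2-\log M\le A_U-H_U\le1+\log(3M)$. The two moduli therefore differ by at most $\log(3e^3M^2)$, and Lemma~\ref{lem:cap} applies.
\hfill$\Box$

\end{document}
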